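# Dual Incremental Policy Iteration for Unknown Invertible Nonlinear Systems with Global Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that incremental models collected along closed-loop trajectories can yield globally near-optimal control of an unknown deterministic system whose dynamics are injective in the state. We assume a known bounded stage cost, repeated runs from a known initial density, and estimates of the determinant of the incremental state matrix at visited points. The proposed policy iteration approximates occupation densities within a convex class of dimension $D$. Over $N$ runs, its expected average cost exceeds that of any admissible policy by $O(D\log N/N)$, plus terms proportional to the determinant error and to the $L^1$ error with which the class approximates the densities of that single policy. The constants do not depend on $D$, the state dimension, or smoothness bounds on the plant. No model class, Bellman completeness, excitation condition, or initial stabilizing policy is needed. The same algorithm learns to steer the state to a target set. Finally, we show that the linear dependence on $D$ is optimal, and that exponentially many runs can be necessary if either the determinants or injectivity are removed.

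## I. Introduction

Adaptive dynamic programming (ADP) seeks optimal feedback laws from measured trajectories. For linear systems, policy iteration reaches the global optimum from sufficiently rich data [2]. Incremental ADP carries this approach to nonlinear systems by identifying a first-order model along the current trajectory [3].

Meng, Wang and Zhao [1] ask whether nonlinear optimal control can dispense with a global model in this way. They analyze an incremental policy iteration that need not start from a stabilizing policy. Their guarantees require the evaluation and improvement relations to hold at every state of the operating region, whereas an incremental model is available only where the system has been. This leaves a basic question: *can local models, observed only along the learner's own trajectories, lead to a globally optimal feedback at a price governed by the size of the approximator?*

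Existing results give partial answers. Learned locally linear models lead to stationary points of the cost [4]. Global regret bounds are known when the plant lies in a parametric family [5], and they become logarithmic under an excitation condition [6]. Fitted value iteration needs a class that is nearly closed under the Bellman operator, together with data coverage [7]. An exact linear representation of the optimal action-value function suffices in deterministic problems [8]. However, a small uniform approximation error can make the sample complexity exponential [9], and with random rewards even the exact case is computationally hard [10].

Optimal control and stabilization also have convex dual formulations in terms of densities [11]–[13]. Data-driven versions approximate transfer operators over the operating region [14]. The closest predecessor of our result is due to Abbasi-Yadkori, Bartlett and Malek [15]. They compete with a low-dimensional family of occupation measures, up to its constraint violation, when the transition kernel is known. For unknown dynamics, density features have been used when they represent every policy [16], and density ratios when they represent a class of policies and the optimal value is also representable [17].

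This paper proposes Dual Incremental Policy Iteration (DIPI), which needs to approximate the densities of only one good policy. It makes three contributions.

- i) For dynamics that are injective in the state, we show that the dual constraints need only be tested along the current trajectory. The tests use one number from each incremental model, the absolute determinant of its state matrix (Proposition 1).
- ii) With a known cost and resets from a known density, we prove a global performance bound whose cumulative learning term is $O(D\log N)$. The multiplier of the approximation error does not depend on $D$ (Theorem 1). A corresponding bound holds for reaching a target set, even if the plant changes between runs (Theorem 2).
- iii) We construct smooth plants on which DIPI succeeds after polynomially many runs, while every learner that observes only states needs exponentially many. Injectivity is indispensable in the same sense (Theorem 3).

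Several ingredients are borrowed. The pair of forward and backward densities resembles the detailed balance formulation of generative flow networks [18], and the tests resemble Green's acceptance rule [19]. The update combines continuous exponential weights [20] with centroid methods [21]; a related combination appears in [22].

## II. Preliminaries

### A. Notations

Write $s_+:=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$ and the $L^1$ norm is $\|\cdot\|_1$. All sets and functions are Borel, and a density is identified with the measure it defines. We use the following form of Grünbaum's inequality.

**Lemma 1** ([23, Lemma 5.12]). Under a log-concave probability density on $\mathbb R^D$, every closed half-space containing the mean has probability at least $1/e$. □

### B. Model and cost function

Consider the unknown system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\Omega\subset\mathbb R^{n_x},\quad u_k\in\mathcal U. \tag{1}$$

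The input set $\mathcal U$ is a compact metric space with a finite measure $\nu$ of full support, such as Lebesgue or counting measure. Put $z=(x,u)$, $\mathcal Z=\Omega\times\mathcal U$ and $dz=dx\,\nu(du)$. Functions on $\mathcal Z$ are extended by zero, and their marginals are $\bar g(x):=\int g(x,u)\,\nu(du)$.

Each run starts from an independent state $x_0$ with a known density $\mu$ on $\Omega$. It lasts until the first time $\tau\le\infty$ at which $x_\tau\notin\Omega$. A known target set $\mathcal T$, disjoint from $\Omega$ and possibly empty, is given. The run *fails* unless $\tau<\infty$ and $x_\tau\in\mathcal T$.

A policy $h$ may be randomized and history dependent. Its cost is

$$J_\gamma(h):=\mathbb E\min\Big\{\Lambda,\ \sum_{k<\tau}\gamma^k\ell(z_k)+\gamma^\tau\Lambda\mathbf 1_{\rm fail}\Big\}, \tag{2}$$

where $\Lambda>0$, the stage cost $\ell$ is known, and $\gamma^\infty:=\lim_k\gamma^k$. Two cases are treated together.

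- *Discounted case:* $\gamma\in(0,1)$ and $0\le\ell\le(1-\gamma)\Lambda$. The cap $\Lambda$ is then inactive. If $\Omega$ is invariant, (2) is the usual infinite-horizon cost averaged over $\mu$.
- *Undiscounted case:* $\gamma=1$ and $0\le\ell\le\Lambda$. Every failed run then costs $\Lambda$.

The incremental model of (1) has state matrix $A(z):=\partial f/\partial x\,(z)$.

**Assumption 1.** For each $u\in\mathcal U$, the map $f(\cdot,u)$ is injective on $\Omega$. On an open subset of $\Omega$ of full measure, it is continuously differentiable with nonsingular Jacobian. □

**Assumption 2.** After applying $z_k$, the controller observes $x_{k+1}$ and a number $\delta_k$, which may depend on the history so far, such that

$$(1-\varepsilon_{\det})|\det A(z_k)|\le\delta_k\le|\det A(z_k)|$$

for a constant $\varepsilon_{\det}\in[0,1)$. □

**Remark 1.** Assumption 1 holds for the zero-order-hold sampling of any $C^1$ differential equation whose solutions exist over one sampling period. The period need not be small.

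An estimate of $|\det A|$ with a known two-sided relative error satisfies Assumption 2 after rescaling. If the inputs can be replayed from $n_x$ perturbed initial states $x_0+\eta e_j$, the matrices $X_k$ of state differences satisfy $\det X_{k+1}/\det X_k\to\det A(z_k)$ as $\eta\to0$.

Sometimes no estimate is needed. By Liouville's formula, a vector field with constant divergence $-c$, sampled with period $\Delta t$, has $\det A=e^{-c\Delta t}$. For example, $\det A=1$ for a Hamiltonian system in canonical coordinates with an arbitrary unknown smooth, input-dependent Hamiltonian. □

Define $\Phi(x,u):=(f(x,u),u)$ and

$$\Phi^*g(z):=|\det A(z)|\,g(\Phi(z)).$$

Under Assumption 1, a change of variables for each fixed $u$ gives

$$\int_{\mathcal Z}\Phi^*g\,dz=\int_{\Phi(\mathcal Z)}g\,dz\le\int g\,dz\qquad\text{for all }g\ge0. \tag{3}$$

**Definition 1.** A policy is *admissible* if its inputs have conditional densities with respect to $\nu$, it almost surely does not leave $\Omega$ except into $\mathcal T$, and $\mathbb E\tau<\infty$ when $\gamma=1$. Its uncapped cost is $C^h:=\mathbb E\sum_{k<\tau}\gamma^k\ell(z_k)$. □

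In the discounted case, $C^h=J_\gamma(h)$.

**Lemma 2.** Under Assumption 1, every admissible policy $h$ has nonnegative integrable *occupation densities* $p^h,q^h$ on $\mathcal Z$ such that $C^h=\int\ell p^h\,dz$ and, almost everywhere,

$$\bar p^h=\mu+\gamma\bar q^h,\qquad p^h=\Phi^*q^h\ \text{ on }\{z:f(z)\notin\mathcal T\}. \tag{4}$$

□

*Proof.* By (3) and nonsingularity, the preimage of a null set under $\Phi$ is null. By induction, the laws of $z_k$ and $\Phi(z_k)$ on $\{k<\tau\}$ therefore have densities. Sum these over $k$ with weights $\gamma^k$ and restrict to $\mathcal Z$ to obtain $p^h$ and $q^h$. The formula for $C^h$ is immediate, and separating the term $k=0$ gives the first identity in (4). On $\{f\in\Omega\}$, the second identity is the change of variables formula for the injective map $\Phi$. On $\{f\notin\Omega\cup\mathcal T\}$, both of its sides vanish. ■

## III. Problem Formulation

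### A. Dual incremental policy iteration

DIPI searches for an inexpensive approximate solution of (4) in a class of the following kind.

**Assumption 3.** The set $\Theta\subset\mathbb R^D$ is compact and convex with nonempty interior. The known map $\theta\mapsto(p_\theta,q_\theta)$ is affine. For $\theta\in\Theta$, both functions are nonnegative on $\mathcal Z$ and have integrals at most $W$, where $W\ge1$. □

Mixtures of fixed densities and nonnegative step functions are examples. Each $\theta$ defines a randomized state feedback $h_\theta$, which draws $u$ from the density $p_\theta(x,\cdot)/\bar p_\theta(x)$ and is arbitrary where $\bar p_\theta(x)=0$. Define the nominal inflow, nominal cost and residual by

$$r_\theta:=\mu+\gamma\bar q_\theta,\qquad C(\theta):=\int\ell p_\theta\,dz,$$

$$R(\theta):=\int(r_\theta-\bar p_\theta)_+\,dx+\gamma\int_{\{f\notin\mathcal T\}}\big(p_\theta-(1-\varepsilon_{\det})\Phi^*q_\theta\big)_+\,dz. \tag{5}$$

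The function $C$ is affine and known. The function $R$ is convex. It depends on the plant over all of $\mathcal Z$, and the algorithm never computes it.

---

**Algorithm 1: Dual Incremental Policy Iteration**

**Input:** the class of Assumption 3, and $\mu,\mathcal T,\ell,\gamma,\Lambda,N$.

**Output:** policies $h^1,\dots,h^N$.

For $i=1,\dots,N$, perform the following two steps.

**1. Policy improvement.** Let $\Pi_i$ be the probability measure on $\Theta$ with density proportional to

$$\exp\Big(-\frac{i\,C(\theta)}{12\Lambda}-\frac12\sum_{j<i}Y_j(\theta)\Big). \tag{PI.1}$$

Let $\theta_i$ be its mean, or any point of $\Theta$ such that

$$\Pi_i(H)\ge\tfrac13\ \text{ for all closed half-spaces }H\ni\theta_i,\qquad C(\theta_i)\le\int C\,d\Pi_i+\frac\Lambda N. \tag{PI.2}$$

Set $h^i:=h_{\theta_i}$.

**2. Policy evaluation.** Start a run and set $Y_i\equiv0$. For $k=0,1,\dots$:

2.1. *State test.* Add to $Y_i$ the function

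$$a_k(\theta):=\frac{(r_\theta(x_k)-\bar p_\theta(x_k))_+}{r_{\theta_i}(x_k)},$$

and abort the run with probability $a_k(\theta_i)$.

2.2. Draw $u_k$ from $h^i$, apply it, and observe $x_{k+1}$ and $\delta_k$.

2.3. If $x_{k+1}\in\mathcal T$, finish the run. Otherwise finish it with probability $1-\gamma$, using an independent coin.

2.4. *Transition test.* Add to $Y_i$ the function

$$b_k(\theta):=\frac{(p_\theta(x_k,u_k)-\delta_kq_\theta(x_{k+1},u_k))_+}{p_{\theta_i}(x_k,u_k)},$$

and abort the run with probability $b_k(\theta_i)$.

---

Each $Y_i$ is nonnegative and convex. Thus $\Pi_i$ is log-concave, and its mean satisfies (PI.2) by Lemma 1. A transition test with $x_{k+1}\notin\Omega$ always aborts, because $q_\theta$ vanishes there.

The next proposition is the key step. The tests keep the surviving trajectories below the nominal densities, even when those densities describe the plant poorly. The observed loss then controls the current policy without overcharging any other parameter in expectation.

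**Proposition 1.** Let Assumptions 1–3 hold. Condition on everything up to the choice of $\theta_i$, and let $P_i$ be the probability that run $i$ is aborted. Then:

(i) the expected number of inputs applied in the run is at most $W$;

(ii) $\mathbb E\,Y_i(\theta)\le R(\theta)$ for every $\theta\in\Theta$;

(iii) $\mathbb E\,Y_i(\theta_i)=P_i$ and $\mathbb E\,Y_i(\theta_i)^2\le2P_i$;

(iv) $J_\gamma(h^i)\le C(\theta_i)+\Lambda P_i$. □

*Proof.* Write $p,q,r$ for the functions at $\theta_i$. Let $\mathsf s_K(E)$ be the expected number of state tests performed at times $k\le K$ with $x_k\in E$. Let $\mathsf m_K(E)$ be the expected number of pairs $z_k\in E$ applied at times $k\le K$. We claim that, as measures,

$$\mathsf s_K\le r,\qquad \mathsf m_K\le p. \tag{6}$$

Initially $\mathsf s_0=\mu\le r$. Suppose that $\mathsf s_K\le r$. A state test is passed with probability $\min\{1,\bar p/r\}$, so the passing states have measure at most $\bar p$. The input has density $p/\bar p$, which gives $\mathsf m_K\le p$.

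By Assumption 2, an applied pair survives steps 2.3 and 2.4 with conditional probability at most $\gamma\Phi^*q/p$. The surviving pairs therefore have measure at most $\gamma\Phi^*q$. By (3), for every set $E$ of states,

$$\mathsf s_{K+1}(E)\le\mu(E)+\gamma\int\mathbf 1_E(f(z))\,\Phi^*q(z)\,dz\le\int_E(\mu+\gamma\bar q)\,dx.$$

This proves (6). The induction also shows that the denominators in the algorithm are almost surely positive. Let $\mathsf s\le r$ and $\mathsf m\le p$ be the limits as $K\to\infty$. Item (i) follows from $\int p\le W$.

For (ii), the expected contribution of the state tests is

$$\int\frac{(r_\theta-\bar p_\theta)_+}{r}\,d\mathsf s\le\int(r_\theta-\bar p_\theta)_+\,dx.$$

Transition tests are performed at pairs with measure $\gamma\mathbf 1_{\{f\notin\mathcal T\}}\mathsf m$. The lower bound on $\delta_k$ and the inequality $\mathsf m\le p$ bound their contribution by the second term of (5).

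For (iii), let $c_j$ be the abort probability used in the $j$th test, with $c_j=0$ if there is no such test. Then $Y_i(\theta_i)=\sum_jc_j$. At most one test aborts, so $\sum_j\mathbb Ec_j=P_i$. For the same reason, the conditional expectation of $\sum_{l\ge j}c_l$ just before the coin of test $j$ is tossed is at most one. Hence

$$\mathbb E\Big(\sum_jc_j\Big)^2\le2\sum_j\mathbb E\Big[c_j\sum_{l\ge j}c_l\Big]\le2P_i.$$

For (iv), generate a complete trajectory of $h^i$ and apply the tests to it, ignoring the finishing coins of step 2.3. Let $S$ be the number of inputs applied before the first abort, with $S=\infty$ if there is none. Independence of the finishing coins gives

$$P_i=\mathbb E\big[\gamma^S\mathbf 1_{\{S<\infty\}}\big],\qquad \mathbb E\sum_{k<\min\{S,\tau\}}\gamma^k\ell(z_k)=\int\ell\,d\mathsf m\le C(\theta_i).$$

If $S<\infty$, the capped cost in (2) is at most $\sum_{k<S}\gamma^k\ell(z_k)+\gamma^S\Lambda$ in both cost cases. If $S=\infty$, the trajectory cannot exit except into $\mathcal T$. When $\gamma=1$, item (i) also gives $\tau<\infty$ almost surely on this event. Thus no terminal penalty is charged on $\{S=\infty\}$. Taking expectations proves (iv). ■

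**Remark 2.** The improvement step involves no nonconvex optimization. For a mixture class, $\Theta$ is a polytope and $C$ is determined by the mean stage costs of the components. The exponent in (PI.1) is an explicit concave function with $O(iW)$ piecewise affine terms on average. Standard samplers for log-concave densities therefore apply [23]. The slack in (PI.2) allows an accurate sample average to replace the mean, as in [21]. □

### B. Study objectives

**Definition 2.** The *approximation error* of an admissible policy $h$ is

$$\varepsilon_{\rm app}(h):=\min_{\theta\in\Theta}\big(\|p_\theta-p^h\|_1+\|q_\theta-q^h\|_1\big).$$

□

The first objective is to compete with every admissible $h$ in terms of $\varepsilon_{\rm app}(h)$, with no requirement on the densities of the iterates or of other policies. The second is to bound the number of runs that miss the target, without a stabilizing policy to start from.

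## IV. Main Results

Throughout this section, let

$$\rho_N:=\frac{12D\ln(NW)+20}{N}.$$

### A. Near-optimality

We begin with the cumulative improvement property. For later use, run $i$ may use its own plant $f_i$, with residual $R_i$. The sequence of plants is fixed in advance.

**Proposition 2.** Let Assumptions 1–3 hold for every $f_i$. For every $\theta^\circ\in\Theta$,

$$\frac1N\sum_{i=1}^N\mathbb E\big[C(\theta_i)+\Lambda P_i\big]\le C(\theta^\circ)+\frac{6\Lambda}N\sum_{i=1}^NR_i(\theta^\circ)+\Lambda\rho_N. \tag{7}$$

□

*Proof.* Let $\Pi_0$ be the uniform probability on $\Theta$, let $\beta:=1/(12\Lambda)$, and put

$$Z_i:=\int e^{-\beta iC-\frac12\sum_{j\le i}Y_j}\,d\Pi_0,\qquad Z_i':=\int e^{-\beta iC-\frac12\sum_{j<i}Y_j}\,d\Pi_0.$$

Then $Z_0=1$, and Jensen's inequality gives

$$\ln\frac{Z_{i-1}}{Z_i'}=\ln\int e^{\beta C}\,d\Pi_i\ge\beta\int C\,d\Pi_i. \tag{8}$$

Let $y_i:=Y_i(\theta_i)$. A subgradient of $Y_i$ at $\theta_i$ provides a closed half-space containing $\theta_i$ on which $Y_i\ge y_i$. By (PI.2) and $Y_i\ge0$,

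$$\frac{Z_i}{Z_i'}=\int e^{-Y_i/2}\,d\Pi_i\le1-\frac13\big(1-e^{-y_i/2}\big).$$

Using $-\ln(1-s)\ge s$ and $1-e^{-s}\ge s-s^2/2$, we obtain

$$\ln\frac{Z_i'}{Z_i}\ge\frac13\Big(\frac{y_i}2-\frac{y_i^2}8\Big).$$

By Proposition 1(iii), the right side has conditional expectation at least $P_i/12$. Adding (8) and summing over $i$ yields

$$\sum_{i=1}^N\mathbb E\Big[\int C\,d\Pi_i+\Lambda P_i\Big]\le12\Lambda\,\mathbb E[-\ln Z_N]. \tag{9}$$

Let $\Theta'\subset\Theta$ be any fixed set of positive volume. Restrict the integral $Z_N$ to $\Theta'$, apply Jensen's inequality, and use Proposition 1(ii). This gives

$$12\Lambda\,\mathbb E[-\ln Z_N]\le12\Lambda\ln\frac1{\Pi_0(\Theta')}+\sup_{\theta\in\Theta'}\sum_{i=1}^NG_i(\theta), \tag{10}$$

where $G_i:=C+6\Lambda R_i$. Each $G_i$ is convex, and

$$0\le G_i\le\Lambda W+6\Lambda(1+2W)\le19\Lambda W.$$

Choose $\Theta'=(1-\lambda)\theta^\circ+\lambda\Theta$ with $\lambda=1/(NW)$. Then $\Pi_0(\Theta')=\lambda^D$, and $G_i\le G_i(\theta^\circ)+19\Lambda/N$ on $\Theta'$. By (PI.2), replacing $\int C\,d\Pi_i$ with $C(\theta_i)$ in (9) adds at most $\Lambda$ in total. These bounds give (7). ■

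The main result concerns a fixed plant.

**Theorem 1.** Under Assumptions 1–3, for every $N\ge1$ and every admissible policy $h$, Algorithm 1 satisfies

$$\boxed{\ \frac1N\sum_{i=1}^N\mathbb E\,J_\gamma(h^i)\le C^h+\Lambda\big(7\varepsilon_{\rm app}(h)+6W\varepsilon_{\det}+\rho_N\big).\ } \tag{11}$$

It applies at most $NW$ inputs in expectation. □

*Proof.* Let $\theta$ attain the minimum in Definition 2. By (4),

$$r_\theta-\bar p_\theta=\gamma(\bar q_\theta-\bar q^h)+(\bar p^h-\bar p_\theta),$$

and on $\{f\notin\mathcal T\}$,

$$p_\theta-(1-\varepsilon_{\det})\Phi^*q_\theta=(p_\theta-p^h)+\Phi^*(q^h-q_\theta)+\varepsilon_{\det}\Phi^*q_\theta.$$

Take positive parts, integrate, and use (3). The positive and negative parts of each approximation error occur once, so

$$R(\theta)\le\varepsilon_{\rm app}(h)+W\varepsilon_{\det}. \tag{12}$$

Since $\ell\le\Lambda$, we also have $C(\theta)\le C^h+\Lambda\varepsilon_{\rm app}(h)$. Proposition 1(iv) and Proposition 2 now give (11). The last assertion is Proposition 1(i). ■

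**Remark 3.** Suppose that the determinants are exact and the class represents an optimal admissible policy in the discounted case. The expected cumulative excess cost is then at most $\Lambda(12D\ln(NW)+20)$. A uniformly chosen iterate is $\varepsilon$-optimal in expectation after order $D\Lambda/\varepsilon$ runs, up to a logarithm.

This representation does not determine the plant. Composing $f(\cdot,u)$ with any diffeomorphism of $\Omega$ that preserves the measure $q_\theta(\cdot,u)$, extended by the identity outside $\Omega$, leaves $R(\theta)$ unchanged. □

For continuous plants, the approximation error can be made small without any structural hypothesis. Given a finite partition of $\mathcal Z$, its *step class* consists of all pairs of nonnegative functions that are constant on cells and have integrals at most $W$. Its *mesh* is the largest cell diameter. Let $V^\star_\gamma(x)$ be the infimum of the discounted cost from $x$ over all input sequences.

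**Corollary 1.** Let Assumptions 1–2 hold with $\varepsilon_{\det}=0$. Suppose that $\gamma<1$, that $\Omega$ is bounded and invariant, and that $f$ and $\ell$ are continuous. For every $\varepsilon>0$, every step class with $W=1/(1-\gamma)$ and sufficiently small mesh gives

$$\frac1N\sum_{i=1}^N\mathbb E\,J_\gamma(h^i)\le\int V^\star_\gamma\,\mu\,dx+\varepsilon+\Lambda\rho_N.$$

□

*Proof.* Consider open-loop policies that draw their first $K$ inputs from $\nu$ conditioned on prescribed balls, and all later inputs from normalized $\nu$. Allow every $K$, rational radii, and centers in a countable dense set. This family is countable. The cost after time $K$ is at most $\gamma^K\Lambda$, and the cost before it is continuous in the inputs. Hence the infimum of the cost over the family is $V^\star_\gamma(x)$ at every $x$.

For each $x_0$, select the first member that is $\varepsilon/2$-optimal. This defines an admissible policy $h$ with $C^h\le\int V_\gamma^\star\mu\,dx+\varepsilon/2$.

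The cell averages of $p^h$ and $q^h$ belong to the step class. They converge in $L^1$ as the mesh tends to zero, because averaging is an $L^1$ contraction and Lipschitz functions are dense. Thus $7\Lambda\varepsilon_{\rm app}(h)\le\varepsilon/2$ for small mesh, and Theorem 1 applies. ■

### B. Robust stabilization

Now take $\gamma=1$, $\ell=0$ and $\Lambda=1$. The cost is the probability of failure, and Algorithm 1 no longer depends on $N$. Every run that is not aborted reaches $\mathcal T$ through $\Omega$. A parameter with zero residual acts as a discrete-time density certificate in the spirit of [12].

**Theorem 2.** Let $f_1,f_2,\dots$ be a fixed sequence of plants satisfying Assumptions 1–3. Let $F_N$ be the number of aborted runs among the first $N$.

(i) For every $\theta\in\Theta$,

$$\mathbb EF_N=\sum_{i=1}^N\mathbb EP_i\le6\sum_{i=1}^NR_i(\theta)+12D\ln(NW)+20.$$

(ii) If the parameters with $R_i(\theta)=0$ for all $i$ occupy a fraction $v>0$ of the volume of $\Theta$, then $\mathbb EF_\infty\le12\ln(1/v)$. In particular, almost surely all but finitely many runs reach $\mathcal T$.

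(iii) Applied to $f_i$ without tests, the feedback $h^i$ reaches $\mathcal T$ through $\Omega$ within $t$ steps with probability at least $1-P_i-W/t$. □

*Proof.* Item (i) is (7) with $C=0$. For (ii), use (9) and (10) with $\Theta'$ equal to the set of common certificates, and let $N\to\infty$. For (iii), couple the trajectories with and without tests. If the target is not reached by time $t$, the tested run is either aborted or applies more than $t$ inputs. The latter event has probability at most $W/t$ by Proposition 1(i) and Markov's inequality. ■

**Corollary 2.** Let a fixed continuous plant satisfy Assumptions 1–2 with $\varepsilon_{\det}=0$. Suppose that $\Omega$ is bounded and open, that $\mathcal T$ is open, and that $\mu$-almost every state can be steered to $\mathcal T$ through $\Omega$. For every $\varepsilon>0$, there is a $W$ such that every step class of sufficiently small mesh gives $\mathbb EF_N/N\le\varepsilon+\rho_N$. □

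*Proof.* By continuity and openness, for almost every $x$, some member of the countable family in the proof of Corollary 1 reaches $\mathcal T$ with probability one at a fixed time. Select the first such member, and call that time $t(x)$. Choose $W\ge1$ with $\mu\{t>W\}\le\varepsilon/12$.

Apply the construction of Lemma 2 with $\mu$ restricted to $\{t\le W\}$. The resulting densities have integrals at most $W$. The proof of (12) shows that their cell averages have residual at most $\varepsilon/12$ plus their $L^1$ approximation error. This is at most $\varepsilon/6$ for small mesh. Now apply Theorem 2(i). ■

**Remark 4.** These are guarantees of reaching a set with high probability, which is a different notion from the $\mathcal{KL}$-stability studied in [1]. If $\mathcal T$ lies in the region of attraction of a local controller, switching to that controller makes every successful run converge. □

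## V. Examples and Lower Bounds

We keep $\gamma=1$, $\ell=0$ and $\Lambda=1$, and compute residuals with $\varepsilon_{\det}=0$. A *learner* is any randomized rule that chooses inputs, or ends runs, on the basis of its past observations. It knows the class, $\Omega$, $\mathcal T$, $\mu$ and the family of possible plants. Its runs start from independent draws from $\mu$.

**Theorem 3.** For every $D\ge1$ there are three families of plants, each with a class of dimension $D$ and $W\le D+1$, having the following properties.

(i) In the first family, Assumption 1 holds and $\min_\Theta R=0$. Every learner, even with exact determinants, has at least $D/2$ failures in expectation in its first $D+1$ runs on some plant.

(ii) In the second family, Assumption 1 holds, $n_x=600D+1$, and $\min_\Theta R\le4^{-D}$. The plants and their Jacobians are Lipschitz on $\Omega$ with absolute constants. For every $N$ and every learner that observes only states, there is a plant on which the probability that any of the first $N$ runs succeeds is at most $3N2^{-D}$.

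(iii) In the third family, Assumption 1 holds except for injectivity, and $\min_\Theta R\le4^{-D}$. The conclusion of (ii) holds even with exact determinants. □

*Proof.* (i) Let $\Omega=(0,1)$, $\mathcal T=(2,3)$ and $\mathcal U=\{0,\dots,D\}$, with $\mu$ uniform and $\nu$ the counting measure. Put $f(x,u)=x+2$ for one secret input and $f(x,u)=x-2$ for the others. Let $p_\theta$ range over the probability vectors on $\mathcal U$, constant in $x$, and let $q_\theta=0$. The vector concentrated on the secret input has zero residual. For a uniformly chosen secret, run $i$ succeeds with probability at most $i/(D+1)$. Summing the failure probabilities gives $D/2$.

(ii) *The plants.* Put $d=300D$, $\mathcal U=\{0,1\}$ with counting measure, and $x=(t,c,\xi)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Let $\Omega$ be the union of the sets

$$\Omega_k=(k,k+\tfrac12)\times\big(\{0,1\}^d+(0,\tfrac12)^d\big)\times\{1<\|\xi\|<2\},\qquad0\le k\le D.$$

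Let $\mu_k$ be the uniform density on $\Omega_k$. Take $\mu=\mu_0$ and $\mathcal T=\{D+1<t<D+2\}$.

A plant is specified by a key $\kappa\in\{0,1\}^D$ and orthogonal matrices $O_{j,k}$, for $j\in\{0,1\}^d$ and $0\le k\le D$. For $x\in\Omega_k$, put $j=\lfloor c\rfloor$ and define the hidden direction $v=O_{j,k}^\top\xi/\|\xi\|$. On the unit sphere, let

$$M(v):=\frac{\big(v_1+\frac12,\ \frac{\sqrt3}2v_2,\dots,\frac{\sqrt3}2v_d\big)}{1+v_1/2}.$$

This is a diffeomorphism of the sphere. It satisfies $M(v)_1\ge v_1$, and $M(v)_1>0.4$ whenever $v_1\ge-0.1$. For $k<D$, set

$$f(x,u)=\big(t+1,\ c,\ \|\xi\|O_{j,k+1}v^+\big),\qquad v^+=\begin{cases}v,&u=\kappa_k,\\ M(v),&u\ne\kappa_k.\end{cases}$$

On $\Omega_D$, set $f(x,u)=(t+1+2\chi(v_1),c,\xi)$. Here $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0.1]$ and to $1$ on $[0.2,\infty)$.

For each input, different components of $\Omega$ have disjoint images, and $f$ is a diffeomorphism from each component onto its image. Thus Assumption 1 holds. The displacement $f(x,u)-x$ and the first two derivatives are bounded by absolute constants. Components are at least $1/2$ apart, and within each one the path distance is at most a constant times the Euclidean distance. The Lipschitz claims follow.

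*The class.* Let $\Theta=[0,1]^D$. For $k<D$, put $w_k(1)=\theta_k$ and $w_k(0)=1-\theta_k$. Put $w_D(u)=\mathbf 1_{\{u=0\}}$, and define

$$p_\theta=\sum_{k=0}^D\mu_k(x)w_k(u),\qquad q_\theta=\sum_{k=0}^{D-1}\mu_{k+1}(x)w_k(u).$$

Then $r_\theta=\bar p_\theta$. At $\theta=\kappa$, we have $p_\theta=\Phi^*q_\theta$ on all levels below $D$, since the correct inputs preserve volume. A uniform unit vector in $\mathbb R^d$ satisfies $\Pr(v_1>s)\le e^{-ds^2/2}$ for $0\le s<1$ [24, Lemma 2.2]. Hence

$$R(\kappa)\le\Pr(v_1>0.1)\le e^{-d/200}\le4^{-D}.$$

*The lower bound.* We may assume $N\le2^D$. Choose $\kappa$ uniformly and all matrices independently from Haar measure. In a run with a new index $j$, the initial hidden direction is uniform. Each observed direction $O_{j,k+1}v^+$ is uniform and independent of $\kappa$ and of everything generated before it. Thus the observations up to $x_D$ can be generated without using $\kappa$. If initially $v_1\ge-0.1$ and at least one input is wrong, the last transition is $x_{D+1}=x_D+(3,0,0)$, which is a failure.

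The interaction can therefore be coupled with one that never uses $\kappa$ and in which every run fails. The two agree until one of three events occurs:

- an index $j$ is repeated, with probability at most $N^22^{-d}$;
- an initial hidden direction has $v_1<-0.1$, with probability at most $N4^{-D}$;
- a run of the key-independent interaction plays $\kappa$, with probability at most $N2^{-D}$.

The sum is at most $3N2^{-D}$. The bound holds on average over the plants, so it holds for at least one of them.

(iii) In the preceding construction, replace $M(v)$ by $(|v_1|,\dots,|v_d|)$. Replace $\chi(v_1)$ by the indicator that all coordinates of $v$ are nonnegative. The plants are now piecewise isometries, so $|\det A|=1$ almost everywhere and the determinants carry no information. We have $R(\kappa)=2^{-d}$, and any wrong input forces failure. The same coupling applies, without the second event. ■

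For the smooth family in (ii), take $D\ge3$ and $N=\lfloor2^D/6\rfloor$. By Theorem 2, DIPI has $O(D^2)$ failures in expectation among these $N$ runs. Every learner that observes only states fails all $N$ runs on some plant, with probability at least $1/2$. One scalar from each incremental model thus reduces the cost of learning exponentially.

## VI. Conclusions

For dynamics that are injective in the state, the determinants of incremental models make the dual constraints of optimal control testable along the learner's own trajectories. The resulting policy iteration has a global performance guarantee. Its cumulative learning term is logarithmic in the number of runs and linear in the dimension of the class, and its approximation term concerns one comparison policy only.

The results use resets from a known density and randomized feedback. They take the accuracy of the determinants as a hypothesis and do not establish it for recursive least squares. For a general plant, the dimension needed for a small approximation error may still grow exponentially with the state dimension. Identifying physical systems with small density classes, and removing the resets, remain open.
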